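# Backward error analysis without small stepsizes: stochastic coordinate descent as Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified equation of stochastic coordinate descent is derived for vanishing steps. In practice the dimension is large and each coordinate makes a few jumps of order one. We prove that the modified equation remains valid in this regime, for every objective with a Lipschitz gradient, provided that the coordinate system is generic. It suffices that the coordinates are randomly rotated within groups of size at least $m$. The algorithm and its modified equation then lie within $O(m^{-1/4+\varepsilon})$ of a Langevin equation whose temperature is set by the gradient. The bound is independent of the dimension and needs neither convexity nor a small stepsize. It follows that stability is governed by the mean curvature, and that beyond the stability threshold the algorithm can approach a Gibbs distribution. Without the rotation, the modified equation can fail.

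## 1 Introduction

Modified equations allow an optimization algorithm to be studied through a stochastic differential equation (SDE) [12]. Di Giovacchino, Higham and Zygalakis [5] derived such an equation for stochastic coordinate descent and analyzed its mean-square stability. Their approximation result, like the later ones in [3, 16], concerns a fixed problem and a timestep $h\to0$.

Coordinate descent is used in a different regime. In dimension $d$, the selected coordinate moves by $\eta=dh$ times its partial derivative, and $\eta$ is comparable to the inverse curvature [20]. Thus $h$ is small only because $d$ is large. In a bounded time a typical coordinate is updated a bounded number of times, so no central limit theorem applies to it. We ask whether the modified equation still describes the algorithm.

We obtain three results.

- **Theorem 3.1 and Corollary 3.2:** in generic coordinates the answer is yes, for every smooth objective and every fixed $\eta$. Both processes follow a Langevin equation with a self-generated temperature.
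- **Theorems 4.1 and 4.3:** the stability threshold is set by the mean curvature, and Gibbs distributions with mean curvature $2/\eta$ are equilibria of the algorithm in high dimension. For a class of objectives we prove convergence to them.
- **Proposition 4.4 and Remark 4.5:** genericity cannot be dropped, and the logarithmic time horizon cannot be extended in general.

The closest earlier work concerns stochastic gradient descent. High-dimensional diffusion models are known for least squares [15] and diagonal linear networks [7], and limit theorems are known for summary statistics [1]. For multi-pass stochastic gradient descent on multi-index models, Fan and Wang [6] show that the algorithm and its modified equation have different limits in general, although they agree for linear models. For coordinate descent with Gaussian data we find agreement for nonlinear models too. Our theorem also controls the whole iterate and assumes no special form for the objective. A related self-consistent diffusion arises for random walk Metropolis with product targets [9].

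We use the conditioning technique of Bolthausen [2], in its form for orthogonal matrices [13, 18]. Here it is applied over a growing number of steps. This requires a delocalization estimate for the gradient, which we prove by a reflection argument in the spirit of the cavity method.

Section 2 describes the setting, and Section 3 proves the approximation theorem. Section 4 treats qualitative behaviour, and Section 5 lists some open questions.

## 2 Preliminaries

### 2.1 Stochastic Coordinate Descent and its Modified Equation

**Assumption 2.1.** The gradient of $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.

Let $Q$ be an orthogonal matrix with columns $q_i$, and put $P_i=q_iq_i^T$. Stochastic coordinate descent in this basis is
$$x_{n+1}=x_n-\eta P_{i_n}\nabla F(x_n),\tag{2.1}$$
where the $i_n$ are independent and uniform on $\{1,\dots,d\}$. The basis stays fixed throughout the run. Iterate $n$ corresponds to time $nh$, where $h=\eta/d$.

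The modified equation of [5] can be written as
$$dX=-\nabla\Big(F+\frac h4\|\nabla F\|^2\Big)(X)\,dt+\sqrt\eta\sum_{i=1}^d\Big(P_i-\frac1dI\Big)\nabla F(X)\,dW_i .\tag{2.2}$$
Indeed, with $g=\nabla F$, its covariance is $h\big(d\sum_iP_igg^TP_i-gg^T\big)$. Whenever $X$ appears, we assume that $F\in C^2$ and that, given $Q$, the process $X$ is a weak solution started at $x_0$.

### 2.2 Generic Coordinates

Split the coordinates into groups of sizes $d_1,\dots,d_r$. We write $v^b$ for the part of a vector in group $b$, and $\nabla_bF=(\nabla F)^b$.

**Assumption 2.2.** Every $d_b$ is at least $m$, and $Q=\operatorname{diag}(Q_1,\dots,Q_r)$ is independent of the indices $i_n$. The $Q_b$ are taken from a family of independent Haar-distributed orthogonal matrices, each of which serves at most $s$ groups.

The simplest case is a single group, with $m=d$ and $s=1$. However, the number of groups is unrestricted, so $m$ may be much smaller than $d$.

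We need two standard facts.

**(H1)** Let $O$ be Haar distributed. Suppose that we reveal finitely many products $Ou$ or $O^Tu$, each $u$ being determined by earlier answers and independent randomness. Let $U$ be the span of the vectors whose images under $O$ are then known. Conditionally on all this information, $O$ restricted to $U^\perp$ is a uniformly distributed isometry onto $(OU)^\perp$ [13, 18]. The reason is that no query or answer changes if $O$ is multiplied on the right by an orthogonal matrix that fixes $U$ pointwise.

**(H2)** Let $f$ be a function of independent Haar matrices in $SO(n_j)$, with all $n_j\ge m$. If $f$ is $1$-Lipschitz for the distance $(\sum_j\|O_j-O_j'\|_F^2)^{1/2}$, then $\operatorname{Var}f\le c/m$ with $c$ universal [14, Chapter 5].

## 3 Backward Error Analysis at a Fixed Stepsize

Consider the Langevin equation
$$dY^b=-\nabla_bF(Y)\,dt+\sqrt{\frac{\eta}{d_b}}\;\|\nabla_bF(Y)\|\,dB^b,\qquad Y(0)=x_0,\tag{3.1}$$
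where $B$ is a standard Brownian motion in $\mathbb R^d$. Its coefficients are Lipschitz, and group $b$ has temperature $\eta\|\nabla_bF\|^2/(2d_b)$.

Put $\ell=\|\nabla F(x_0)\|/L$, which we may assume to be positive. When $\eta L$ and $Lt$ are of order one, both the drift and the noise move $Y$ on the scale $\ell$. The noise is therefore a leading-order effect.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\eta,T,\varepsilon>0$. The pair $(Q,(x_n))$ can be coupled with a solution of (3.1) so that*
$$\max_{nh\le T}\mathbb E\|x_n-Y(nh)\|^2\le C_0e^{C_0LT}\,m^{-1/2+\varepsilon}\,\ell^2 .$$
*The same holds for $(Q,X)$, with $X(nh)$ in place of $x_n$. The constant $C_0$ depends only on $\varepsilon$, $s$ and an upper bound for $\eta L$.*

The Brownian motion in this coupling depends on $Q$. We can nevertheless compare (2.1) and (2.2) in one fixed basis. Call a nonrandom function $\phi$ *admissible* if
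$$|\phi(x)-\phi(y)|\le\ell^{-2}\big(\ell+\|x-x_0\|+\|y-x_0\|\big)\|x-y\|.$$
Examples are $F/(L\ell^2)$, $\|\nabla F\|/(L\ell)$ and $\|x-x_\star\|/\ell$ for any fixed $x_\star$.

**Corollary 3.2.** *Under the same assumptions, for admissible $\phi$ and $nh\le T$,*
$$\mathbb E\Big|\,\mathbb E[\phi(x_n)\mid Q]-\mathbb E[\phi(X(nh))\mid Q]\,\Big|\le C_0e^{C_0LT}m^{-1/4+\varepsilon}.$$
*The bound also holds if either conditional expectation is replaced by $\mathbb E\phi(Y(nh))$.*

**Remark 3.3.** Gaussian data supply the rotation. Let $a_1,\dots,a_N$ be independent $N(0,I_m/m)$ vectors, and consider
$$F(x)=\sum_{j=1}^N\psi_j\big(\langle a_j,x^1\rangle,\dots,\langle a_j,x^s\rangle\big)+\frac\lambda2\|x\|^2.$$
The losses $\psi_j$ are smooth with uniformly bounded Hessians. They may be nonconvex, and may contain labels generated from $\langle a_j,\beta\rangle$. Let $\beta$ and $x_0$ be independent centred isotropic Gaussian vectors.

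Rotating the $a_j$, $\beta$ and the $x_0^b$ by one independent Haar matrix preserves their joint law. We may therefore apply Corollary 3.2 conditionally on the data and transfer it to the *standard* basis. This covers rotation-invariant quantities such as the training and test losses. If $N=O(m)$, then $L=O(1)$ with high probability.

For the proofs, rescale so that $L=\ell=1$ and $x_0=0$, and assume $T\ge1$. Then $g=\nabla F$ satisfies $\|g(x)\|\le1+\|x\|$. We write $c$ for constants with the same dependence as $C_0$, and $C$ for constants bounded by $ce^{cT}$.

### 3.1 A Common Discretization

Let $\zeta_1,\dots,\zeta_d$ be independent of each other and of $Q$, and of one of two types:

- $\zeta_i(t)=t-\eta\nu_i(t)$, where $\nu_i$ is a Poisson process of rate $1/\eta$;
- $\zeta_i(t)=\sqrt\eta\,W_i(t)$.

Both are martingales with variance $\eta t$. Define
$$dV=-g(V)\,dt+\sum_iP_i\,g(V(t-))\,d\zeta_i,\qquad V(0)=0.\tag{3.2}$$
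In the Poisson case $V(t)=x_{\nu(t)}$, where $\nu=\sum_i\nu_i$. In the Brownian case (3.2) is the leading part of (2.2).

Take $\delta=m^{-1/2}$, and let $K$ be the least power of two with $K\delta\ge T$. The Euler schemes for (3.2) and (3.1), started at zero, are
$$y_{k+1}=y_k-\delta g(y_k)+QD_k\gamma_k,\qquad \gamma_k=Q^Tg(y_k),\tag{3.3}$$
$$z^b_{k+1}=z^b_k-\delta g^b(z_k)+\sqrt{\eta\delta/d_b}\;\|g^b(z_k)\|\,G^b_k .\tag{3.4}$$
Here $\sqrt\delta\,G_k$ is the increment of $B$, and $D_k$ is the diagonal matrix of increments of the $\zeta_i$. Its diagonal entries are independent and centred, with variance $\eta\delta$. For $p\ge2$ their $p$th absolute moments are at most $c_p\delta$, and their fourth moments are at most $3\eta^2\delta^2+\eta^3\delta$.

**Lemma 3.4.** *Fix any orthogonal $Q$. Up to time $2T$, all the processes above have second moments at most $C$, and $\mathbb E\|y_k-y_j\|^2\le C\delta|k-j|$. Moreover:*

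1. *$\mathbb E\|x_n-V(nh)\|^2\le Cd^{-1/2}$ in the Poisson case, and $\mathbb E\|X(t)-V(t)\|^2\le Cd^{-1}$ in the Brownian case.*
2. *$\mathbb E\|V(t)-y_{\lfloor t/\delta\rfloor}\|^2+\mathbb E\|Y(t)-z_{\lfloor t/\delta\rfloor}\|^2\le C\delta$.*
3. *If $V'$ uses the same $\zeta$ and another basis $Q'$, then $\mathbb E\|V(t)-V'(t)\|^2\le C\|Q-Q'\|_{\rm op}^2$.*

These Gronwall estimates are proved in the Appendix.

### 3.2 Delocalization of the Gradient

The gradient depends on $Q$ through the whole trajectory. We show that it does not align with any basis vector.

**Lemma 3.5.** *For $k\le K$, we have $\sum_b\mathbb E\|\gamma_k^b\|_\infty^2\le Cm^{-1+\varepsilon}$.*

*Proof.* Fix $p>2$ with $2/p<\varepsilon$. Let $J$ be the set of groups served by one Haar matrix $O$, of order $d_J$, and let $g^J$ be the corresponding part of $g$. Let $\Gamma_k$ be the matrix with columns $\gamma_k^b$, $b\in J$, and let $\Gamma_{k,i}$ be its $i$th row. Put
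$$S_k=\max_{j\le k}\|\Gamma_j\|_F=\max_{j\le k}\|g^J(y_j)\|.$$

*Step 1: resampling one direction.* Fix $i$, and let $v$ be an independent uniform unit vector in $\mathbb R^{d_J}$. Define
$$w=\frac{e_i\pm v}{\|e_i\pm v\|},\qquad R=I-2ww^T,$$
with the sign chosen so that $\|e_i\pm v\|^2\ge2$. Then $Re_i=\mp v$.

Replace $O$ by $OR$, and run (3.3) with the same $D_k$. We mark the resulting quantities with primes. Since $OR$ is Haar distributed, $(\Gamma'_k,S'_k)$ has the same law as $(\Gamma_k,S_k)$. With $u_k=y'_k-y_k$, we have
$$\|\Gamma'_{k,i}\|\le\|v^T\Gamma_k\|+\|u_k\|.\tag{3.5}$$
The difference satisfies
$$u_{k+1}-u_k=(Q'D_kQ'^T-\delta I)\big(g(y_k')-g(y_k)\big)+(Q'D_kQ'^T-QD_kQ^T)g(y_k).$$
The last term vanishes outside $J$. In each group of $J$ it equals $O(RDR-D)\gamma$, where $D$ and $\gamma$ are the relevant parts of $D_k$ and $\gamma_k$, and
$$(RDR-D)\gamma=-2\langle w,\gamma\rangle RDw-2\langle w,D\gamma\rangle w.$$
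Now $\langle w,\gamma\rangle^2\le\gamma_i^2+\langle v,\gamma\rangle^2$ and $w_j^2\le\mathbf 1_{j=i}+v_j^2$. Given $\mathcal F_k=\sigma(Q,v,D_0,\dots,D_{k-1})$, the centred part of $u_{k+1}-u_k$ therefore has the form $\sum_j(D_k)_{jj}\beta_j$ with fixed vectors $\beta_j$, where
$$\sum_j\|\beta_j\|^2\le c(\|u_k\|^2+\rho_k^2),\qquad \rho_k^2=\|\Gamma_{k,i}\|^2+\|v^T\Gamma_k\|^2+\sum_jv_j^2\|\Gamma_{k,j}\|^2.$$

Rosenthal's inequality for independent centred vectors in a Hilbert space [17] states that
$$\mathbb E\Big\|\sum_jU_j\Big\|^p\le c_p\Big[\Big(\sum_j\mathbb E\|U_j\|^2\Big)^{p/2}+\sum_j\mathbb E\|U_j\|^p\Big].$$
Hence, for $q\in\{2,p\}$, the conditional $q$th moment of $u_{k+1}-u_k$ is at most $c\delta(\|u_k\|+\rho_k)^q$. Its conditional mean has norm at most $\delta\|u_k\|$. We combine these bounds with Young's inequality and the Taylor estimate
$$\|u+a\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,a\rangle+c\|u\|^{p-2}\|a\|^2+c\|a\|^p$$
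to obtain
$$\mathbb E[\|u_{k+1}\|^p\mid\mathcal F_k]\le(1+c\delta)\|u_k\|^p+c\delta\rho_k^p.\tag{3.6}$$
Since $v$ is independent of $(\Gamma_k,S_k)$, Minkowski's inequality and the moments of the uniform distribution on the sphere give
$$\mathbb E_v\|v^T\Gamma_k\|^p+\mathbb E_v\Big(\sum_jv_j^2\|\Gamma_{k,j}\|^2\Big)^{p/2}\le c\,d_J^{-p/2}S_k^p.\tag{3.7}$$

*Step 2: closing the estimate.* We need a bound in terms of second moments, so that it can be summed over $J$. For $\lambda>0$, let $\tau_\lambda$ be the first $k$ with $S_k>2\lambda$. We claim that
$$\|\Gamma'_{k,i}\|\mathbf 1_{S'_k\le\lambda}\le\|v^T\Gamma_k\|\mathbf 1_{S_k\le2\lambda}+\|u_{k\wedge\tau_\lambda}\|.\tag{3.8}$$
For $k<\tau_\lambda$ this follows from (3.5). If $k\ge\tau_\lambda$ and $S'_k\le\lambda$, the two gradients differ by more than $\lambda$ at time $\tau_\lambda$. Then $\|u_{\tau_\lambda}\|>\lambda\ge\|\Gamma'_{k,i}\|$, as claimed.

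Define
$$M_k=\mathbb E\frac{\|\Gamma_{k,i}\|^p}{S_k^{p-2}},\qquad A_k=\int_0^\infty\mathbb E\|u_{k\wedge\tau_\lambda}\|^p\,\lambda^{1-p}\,d\lambda,$$
with $0/0=0$. Integrate the $p$th power of (3.8), and the stopped version of (3.6), against $\lambda^{1-p}d\lambda$. Using (3.7) and $\int_S^\infty\lambda^{1-p}d\lambda=S^{2-p}/(p-2)$, we find
$$M_k\le cA_k+c\,d_J^{-p/2}\mathbb ES_K^2,\qquad A_{k+1}\le(1+c\delta)A_k+c\delta\big(M_k+d_J^{-p/2}\mathbb ES_K^2\big).$$
Since $A_0=0$, Gronwall's inequality gives $M_k\le Cd_J^{-p/2}\mathbb ES_K^2$. This holds for every $i$, so Hölder's inequality yields
$$\mathbb E\max_i\|\Gamma_{k,i}\|^2\le\Big(\sum_i\mathbb E\frac{\|\Gamma_{k,i}\|^p}{S_k^{p-2}}\Big)^{2/p}(\mathbb ES_k^2)^{1-2/p}\le Cm^{-1+2/p}\,\mathbb ES_K^2.\tag{3.9}$$

*Step 3: summing over $J$.* We use the Rademacher–Menshov argument. Each interval $[0,k]$ is a union of dyadic subintervals of $[0,K]$, with at most one of each length. There are $\Lambda=1+\log_2K$ lengths, so
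$$\max_{k\le K}\|g^J(y_k)-g^J(y_0)\|^2\le\Lambda\sum_{[j,j']\text{ dyadic}}\|g^J(y_{j'})-g^J(y_j)\|^2.$$
Sum over $J$, and use $\mathbb E\|g(y_{j'})-g(y_j)\|^2\le C\delta(j'-j)$. This gives $\sum_J\mathbb ES_K^2\le C\Lambda^2$. Finally, $\sum_{b\in J}\|\gamma^b_k\|_\infty^2\le s\max_i\|\Gamma_{k,i}\|^2$ and $K\le2T\sqrt m$. The lemma now follows from (3.9). ∎

### 3.3 Construction of the Brownian Motion

*Proof of Theorem 3.1.* We may assume that $2s(K+1)<m$. Otherwise $\sqrt m\le cT$, and the second moment bounds already give the result.

We generate (3.3) while revealing $Q$ gradually. At step $k$ the point $y_k$ is known, and we first reveal $\gamma_k=Q^Tg(y_k)$. Let $\mathcal G_k$ denote all the information available at that moment. Then, for each group in turn, we draw the block $D_k^b$, form $\xi=D_k^b\gamma^b_k$, and reveal $Q_b\xi$.

Just before this last product is revealed, $Q_b$ is known on a subspace $U$ of dimension $q\le2s(K+1)$. In particular $q\delta\le cT$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $U$ and $Q_bU$. By (H1),
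$$Q_b\xi=Q_b\Pi\xi+\|(I-\Pi)\xi\|\,\omega,$$
where $\omega$ is conditionally uniform on the unit sphere of $(Q_bU)^\perp$. If $\xi\in U$, we draw $\omega$ separately.

Take a fresh standard Gaussian vector $\widetilde G\in\mathbb R^{d_b}$, and set
$$G_k^b=\Pi'\widetilde G+\chi\,\omega,\qquad\chi=\|(I-\Pi')\widetilde G\|.$$
Conditionally on the earlier information, $G^b_k$ is standard Gaussian. Hence all the $G^b_k$ are independent standard Gaussian vectors. Joining the increments $\sqrt\delta\,G_k$ by independent Brownian bridges defines $B$, and therefore $Y$.

It remains to compare the noise terms in (3.3) and (3.4). Put $\sigma=\sqrt{\eta\delta/d_b}\,\|g^b(z_k)\|$. Their difference in group $b$ is
$$\Delta_k^b=(Q_b\Pi\xi-\sigma\Pi'\widetilde G)+\big(\|(I-\Pi)\xi\|-\sigma\chi\big)\omega.$$
Write $\gamma=\gamma^b_k$, and condition on the information available before $D^b_k$ is drawn. The projected parts satisfy
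$$\mathbb E\|\Pi\xi\|^2=\eta\delta\sum_i\Pi_{ii}\gamma_i^2\le\eta\delta q\|\gamma\|_\infty^2,\qquad\mathbb E\|\Pi'\widetilde G\|^2=q.$$
For the lengths we use $(\alpha-\beta)^2\le(\alpha^2-\beta^2)^2/\beta^2$, valid for $\alpha\ge0$ and $\beta>0$. It gives
$$\mathbb E\big(\|\xi\|-\sqrt{\eta\delta}\,\|\gamma\|\big)^2\le\frac{\operatorname{Var}\|\xi\|^2}{\eta\delta\|\gamma\|^2}\le c\frac{\sum_i\gamma_i^4}{\|\gamma\|^2}\le c\|\gamma\|_\infty^2,$$
the final bound being trivial if $\gamma=0$. It also gives
$$\mathbb E(\sqrt{d_b}-\chi)^2\le\frac{q^2+2(d_b-q)}{d_b}\le q+2.$$
In addition, $0\le\|\xi\|-\|(I-\Pi)\xi\|\le\|\Pi\xi\|$ and
$$\big|\sqrt{\eta\delta}\,\|\gamma\|-\sigma\sqrt{d_b}\big|\le\sqrt{\eta\delta}\,\|g^b(y_k)-g^b(z_k)\|.$$
Combining these estimates and using $q\delta\le cT$, we obtain
$$\mathbb E\|\Delta^b_k\|^2\le c\delta\,\mathbb E\|g^b(y_k)-g^b(z_k)\|^2+C\,\mathbb E\|\gamma^b_k\|_\infty^2+\frac Cm\mathbb E\|g^b(z_k)\|^2.$$

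Both noise terms have mean zero given $\mathcal G_k$, and $y_k,z_k$ are $\mathcal G_k$-measurable. Summing over $b$ and applying Lemma 3.5, we find
$$\mathbb E\|y_{k+1}-z_{k+1}\|^2\le(1+c\delta)\,\mathbb E\|y_k-z_k\|^2+Cm^{-1+\varepsilon}.$$
There are at most $2T\sqrt m$ steps, so $\mathbb E\|y_k-z_k\|^2\le Cm^{-1/2+\varepsilon}$. The argument covers both types of $\zeta$, and parts 1 and 2 of Lemma 3.4 complete the proof. ∎

*Proof of Corollary 3.2.* For either type of $\zeta$, let $f(Q)=\mathbb E[\phi(V(nh))\mid Q]$. By Cauchy–Schwarz and Lemma 3.4, $f(Q)$ is within $Cm^{-1/4}$ of the corresponding conditional expectation in the statement. The coupling just constructed gives $|\mathbb Ef-\mathbb E\phi(Y(nh))|\le Cm^{-1/4+\varepsilon}$.

Part 3 of Lemma 3.4 shows that $f$ is $C$-Lipschitz. It is unchanged when a column changes sign, so we may take the Haar matrices to have determinant one. Then (H2) gives $\operatorname{Var}f\le C/m$. ∎

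## 4 Application to Qualitative Behaviour

In this section $F$ is also $C^2$ and $\mu$-strongly convex, with minimum value $F_\star$.

### 4.1 Mean-Square Stability

Let $\kappa_b(x)=d_b^{-1}\operatorname{Tr}\nabla_b^2F(x)$ be the mean curvature in group $b$. Let $\kappa_-$ and $\kappa_+$ be its infimum and supremum over $b$ and $x$. For $F(x_0)>F_\star$, put
$$\mathcal E(t)=\frac{\mathbb EF(Y(t))-F_\star}{F(x_0)-F_\star}.$$

**Theorem 4.1.** *If $\eta\kappa_+<2$, then $\mathcal E(t)\le e^{-\mu(2-\eta\kappa_+)t}$. If $\eta\kappa_->2$, then $\mathcal E(t)\ge e^{\mu(\eta\kappa_--2)t}$. Under Assumption 2.2, the algorithm satisfies*
$$\Big|\frac{\mathbb EF(x_n)-F_\star}{F(x_0)-F_\star}-\mathcal E(nh)\Big|\le C_0e^{C_0Lnh}m^{-1/4+\varepsilon}.$$

*Proof.* Itô's formula gives
$$\frac d{dt}\mathbb EF(Y)=-\sum_b\mathbb E\Big[\|\nabla_bF(Y)\|^2\Big(1-\frac\eta2\kappa_b(Y)\Big)\Big].$$
The first two claims follow from $\|\nabla F\|^2\ge2\mu(F-F_\star)$. The last follows from Corollary 3.2, since $L\ell^2\le2(F(x_0)-F_\star)$. ∎

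For comparison, the sufficient condition in [5] is approximately $\eta\le2\mu/L^2$ when $d$ is large.

**Remark 4.2.** If $\eta L<2$, then $F-F_\star$ decays in expectation at rate at least $\mu(2-\eta L)$ for each of (2.1), (2.2) and (3.1). Apply Theorem 3.1 with $LT$ a small multiple of $\log m$, and use this decay afterwards. The error is then bounded by a negative power of $m$ uniformly in time, with constants and exponent that also depend on $L/\mu$.

### 4.2 Beyond the Stability Threshold

Take a single group, so that $Q$ is Haar distributed on $O(d)$. Let $\pi_\theta\propto e^{-F/\theta}$. Integration by parts gives
$$\int\|\nabla F\|^2d\pi_\theta=\theta\int\Delta F\,d\pi_\theta.$$
The mean temperature that $\pi_\theta$ generates in (3.1) therefore equals $\theta$ exactly when
$$\frac1d\int\Delta F\,d\pi_\theta=\frac2\eta.\tag{4.1}$$
This resembles the edge of stability of gradient descent [4], with the mean eigenvalue of the Hessian in place of the largest. Below, $\mathcal W_2$ is the Wasserstein distance, and the law of $x_n$ includes the randomness of $Q$.

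**Theorem 4.3.**

*(a) Suppose that (4.1) holds and that $x_0\sim\pi_\theta$ is independent of $Q$. Then*
$$\mathcal W_2^2(\operatorname{law}x_n,\pi_\theta)\le C_0e^{C_0Lnh}\,d^{-1/2+\varepsilon}\,\frac{\theta d}\mu.$$

*(b) Let $F(x)=\sum_jf(x_j)$, where $f$ is even and smooth, with bounded derivatives of orders two and higher. Suppose that $f''$ decreases strictly on $[0,\infty)$ from $L$ to $\mu>0$, and let $2/L<\eta<2/\mu$. Then (4.1) has a unique solution $\theta_\star$. For $x_0=(a,\dots,a)$ with $a\ne0$,*
$$\lim_{t\to\infty}\limsup_{d\to\infty}\frac1d\,\mathcal W_2^2\big(\operatorname{law}x_{\lfloor t/h\rfloor},\pi_{\theta_\star}\big)=0.$$

The total variance of $\pi_\theta$ lies between $\theta d/L$ and $\theta d/\mu$, so (a) is a small relative error. An example for (b) is $f(x)=\mu x^2/2+\log\cosh x$. No noise is added to the algorithm.

*Proof.* Consider the McKean–Vlasov equation
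$$dZ=-\nabla F(Z)\,dt+\sqrt{2\theta(t)}\,dB,\qquad\theta(t)=\frac{\eta}{2d}\mathbb E\|\nabla F(Z(t))\|^2,$$
with $Z(0)=x_0$. Its coefficients are Lipschitz in the state and in the law, so it is well posed by the usual fixed point argument [19]. Put $\sigma(t)=(\mathbb E\|\nabla F(Z(t))\|^2)^{1/2}$. Driving $Y$ by the same $B$ and using convexity, we have
$$\frac d{dt}\mathbb E\|Y-Z\|^2\le2\eta L^2\,\mathbb E\|Y-Z\|^2+2\eta\,\mathbb E\big(\|\nabla F(Z)\|-\sigma\big)^2.\tag{4.2}$$

(a) Here $Z$ is stationary with law $\pi_\theta$. This measure satisfies the Poincaré inequality with constant $\theta/\mu$, so
$$\mathbb E(\|\nabla F(Z)\|-\sigma)^2\le2\operatorname{Var}\|\nabla F(Z)\|\le2L^2\theta/\mu.$$
Thus $\mathbb E\|Y-Z\|^2\le2e^{2\eta L^2t}\theta/\mu$. Now apply Theorem 3.1 conditionally on $x_0$, noting that $\mathbb E\ell^2\le\theta d/L$.

(b) The components of $Z$ are independent copies of the solution of
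$$dz=-f'(z)\,dt+\sqrt{2\theta(t)}\,dB,\qquad\theta(t)=\tfrac\eta2\,\mathbb Ef'(z(t))^2,\qquad z(0)=a.$$
The last expectation in (4.2) is at most $\mathbb E\big|\|\nabla F(Z)\|^2-\sigma^2\big|=O(\sqrt d)$. By Theorem 3.1, it therefore suffices to show that $z(t)$ converges in $\mathcal W_2$ to the one-dimensional Gibbs measure at temperature $\theta_\star$. From now on $\pi_\vartheta$ denotes the one-dimensional measure.

Let $H(\vartheta)=\int f''d\pi_\vartheta$. Then $H'=\vartheta^{-2}\operatorname{Cov}(f'',f)<0$, because $f''$ decreases and $f$ increases in $|x|$. The limits of $H$ at $0$ and $\infty$ are $L$ and $\mu$, so $\theta_\star$ exists and is unique. The function
$$\Phi(\vartheta)=\tfrac\eta2\int f'^2d\pi_\vartheta=\tfrac\eta2\,\vartheta H(\vartheta)$$
exceeds $\vartheta$ on $(0,\theta_\star)$ and is less than $\vartheta$ on $(\theta_\star,\infty)$.

*Comparison.* Regard $\theta(\cdot)$ as given, fix $t$, and set $u(\tau,x)=\mathbb E[f'(z(t))^2\mid z(\tau)=x]$. This function is even and nondecreasing in $|x|$. To see the latter, run two copies until their absolute values meet, and identify them up to sign afterwards. Hence $f'u_x\ge0$. The backward equation and integration by parts give
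$$\frac d{d\tau}\int u(\tau,\cdot)\,d\pi_\vartheta=\Big(1-\frac{\theta(\tau)}\vartheta\Big)\int f'u_x\,d\pi_\vartheta.$$
Consequently, if $\theta\le\vartheta$ on $[\tau,t]$, then
$$\tfrac\eta2\int u(\tau,\cdot)\,d\pi_\vartheta\le\Phi(\vartheta).\tag{4.3}$$
The inequality is reversed if $\theta\ge\vartheta$ on $[\tau,t]$. Note also that two solutions with the same noise and the same $\theta(\cdot)$ contract at rate $\mu$.

*Upper bound.* As long as $\theta\le\vartheta$ on $[0,t]$, compare $z$ with the solution started at zero. Since $u(0,0)\le\int u(0,\cdot)\,d\pi_\vartheta$, inequality (4.3) gives
$$\sqrt{\theta(t)}\le\sqrt{\Phi(\vartheta)}+\sqrt{\eta/2}\,L|a|.$$
For large $\vartheta$ the right side is less than $\sqrt\vartheta$, because $\Phi(\vartheta)/\vartheta\to\eta\mu/2<1$. By continuity, $\theta$ is bounded.

*Lower bound.* The function $e(t)=\mathbb Ef(z(t))-f(0)$ satisfies $e'=\theta\,(\mathbb Ef''(z)-2/\eta)$. When $e$ is small, $z$ is concentrated near zero, so $\mathbb Ef''(z)>2/\eta$ and $e'\ge0$. Hence $e$ is bounded away from zero, and so is $\theta\ge\eta\mu e$.

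*Convergence.* Let $0<\theta_-\le\theta_+<\infty$ be the lower and upper limits of $\theta(t)$. Apply (4.3) with $\vartheta>\theta_+$ and $\tau$ large, and let $t\to\infty$. Contraction removes the dependence on the law at time $\tau$. Letting $\vartheta\downarrow\theta_+$ gives $\theta_+\le\Phi(\theta_+)$, and similarly $\theta_-\ge\Phi(\theta_-)$. Therefore $\theta_+\le\theta_\star\le\theta_-$.

Finally, let $z_\star$ be the stationary Langevin process at temperature $\theta_\star$, driven by the same noise as $z$. Then
$$\frac d{dt}\mathbb E(z-z_\star)^2\le-2\mu\,\mathbb E(z-z_\star)^2+2\big(\sqrt{\theta(t)}-\sqrt{\theta_\star}\big)^2,$$
so $\mathbb E(z-z_\star)^2\to0$. ∎

### 4.3 Limits of the Approximation

For separable objectives in their own coordinates, the modified equation fails except in the quadratic case.

**Proposition 4.4.** *Let $Q=I$ and $F(x)=\sum_jf(x_j)$, where $f\in C^2$ and $0<\mu\le f''\le L$. Fix $\eta\le1/L$, and let $x_0=(a,\dots,a)$. Then*
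$$\lim_{d\to\infty}\frac1d\big(\mathbb EF(x_{\lfloor t/h\rfloor})-\mathbb EF(X(t))\big)=0$$
*for all $a$ and $t$ if and only if $f$ is quadratic.*

*Proof.* By Lemma 3.4, the two terms converge to $\mathbb Ef(v(t))$, where $dv=-f'(v)\,dt+f'(v(t-))\,d\zeta$ with the two types of $\zeta$. If $f$ is quadratic, the first two moments solve the same closed system in both cases.

Conversely, equating derivatives at $t=0$ gives
$$f(a-\eta f'(a))-f(a)=-\eta f'(a)^2+\tfrac12\eta^2f'(a)^2f''(a).$$
Let $a_\star$ minimize $f$. For $a\ne a_\star$, Taylor's formula turns this into
$$f''(a)=2\int_0^1(1-u)f''\big(a-u\eta f'(a)\big)\,du.$$
Since $\eta L\le1$, the right side averages $f''$ over points between $a_\star$ and $a$. On a compact interval with endpoint $a_\star$, consider the maximizer of $f''$ nearest to $a_\star$. It must be $a_\star$ itself, since otherwise the maximum would be an average of smaller values. The same holds for the minimum, so $f''$ is constant. ∎

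**Remark 4.5.** Corollary 3.2 gives a vanishing error for $LT$ up to a small multiple of $\log m$. This order is optimal. Take $m=d$, $F(x)=\|x\|^2/2$ and $\eta=2$. Every step of (2.1) is a reflection, so $\|x_n\|=\|x_0\|$. On the other hand, each $\langle q_i,X\rangle$ is a geometric Brownian motion with drift coefficient $-(1+h/2)$. Hence
$$\mathbb E\|X(t)\|\le\sum_i\mathbb E|\langle q_i,X(t)\rangle|\le\sqrt d\,e^{-t}\|x_0\|,$$
and the relative error at $t=\log d$ tends to one.

## 5 Discussion

The modified equation of [5] is valid far outside the regime in which it was derived. At practical stepsizes, its accuracy comes from the mixing of many coordinates, and it reduces to Langevin dynamics with a temperature determined by the gradient.

Several questions remain. We do not claim that the exponent $1/4$ is optimal; it results from balancing the discretization error against the number of revealed directions. We expect Remark 3.3 to extend to independent non-Gaussian features, but we have not proved this. Convergence to a Gibbs equilibrium is established only for the class in Theorem 4.3(b), and we do not know whether the temperature can oscillate indefinitely for other convex objectives.

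## Appendix: Dimension-Free Estimates

We prove Lemma 3.4. Suppose that a process $u$ starts at zero, has drift $a$, and has a martingale part whose predictable quadratic variation has trace $\int b^2dt$. Then
$$\frac d{dt}\mathbb E\|u\|^2=2\,\mathbb E\langle u,a\rangle+\mathbb Eb^2.$$
Consequently,
$$\mathbb E(\|a\|^2+b^2)\le c\,\mathbb E\|u\|^2+\alpha\quad\text{implies}\quad\mathbb E\|u(t)\|^2\le C\alpha.\tag{A.1}$$

The dimension does not enter the applications of (A.1), because
$$\sum_i\|P_iv\|^2=\|v\|^2,\qquad\sum_b\big(\|v^b\|-\|w^b\|\big)^2\le\|v-w\|^2.$$
Taking $\alpha=c$ bounds the second moments of $V$, $X$, $Y$ and the usual continuous-time extensions of the Euler schemes. It follows that their mean-square increments over a time $\tau$ are at most $C\tau$.

For part 2, apply (A.1) to the difference between a solution and its extended Euler scheme. The increment bound gives $\alpha=C\delta$.

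For $X-V$, the additional drift has norm at most $h\|g(X)\|/2$. The additional noise has quadratic variation rate $\eta\|g(X)\|^2/d$. Thus $\alpha=C/d$.

For part 3, use
$$\sum_i\|(P_i-P_i')g\|^2\le2\sum_i\langle q_i-q_i',g\rangle^2+2\sum_i\|q_i-q_i'\|^2\langle q_i',g\rangle^2\le4\|Q-Q'\|_{\rm op}^2\|g\|^2.$$

Finally, a step of (2.1) has conditional mean $-hg$ and second moment $\eta h\|g\|^2$. Hence $\mathbb E(1+\|x_n\|^2)\le e^{cnh}$ and
$$\mathbb E\|x_n-x_j\|^2\le c\,h|n-j|\,e^{ch(n+j)}.$$
The variable $N=\nu(nh)$ is Poisson with mean $n$, and is independent of the chain. By Cauchy–Schwarz,
$$\mathbb E\|x_n-x_N\|^2\le ch\sqrt n\,\big(\mathbb Ee^{2ch(n+N)}\big)^{1/2}\le C\sqrt h\le Cd^{-1/2}.$$
This completes the proof. Background on such estimates can be found in [8, 10, 11].

## References

1. G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *Comm. Pure Appl. Math.* 77, 2024.
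2. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.
3. C.-E. Bréhier, M. Dambrine and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.
4. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
5. S. Di Giovacchino, D. J. Higham and K. C. Zygalakis. Backward error analysis and the qualitative behaviour of stochastic optimization algorithms: application to stochastic coordinate descent. arXiv:2309.02082.
6. Z. Fan and L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
7. B. García Malaxechebarría, C. Paquette, M. Fazel and D. Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177.
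8. D. J. Higham and P. E. Kloeden. *An Introduction to the Numerical Simulation of Stochastic Differential Equations*. SIAM, 2021.
9. B. Jourdain, T. Lelièvre and B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* 25, 2015.
10. P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.
11. H. Kunita. *Stochastic Flows and Jump-Diffusions*. Springer, 2019.
12. Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. *J. Mach. Learn. Res.* 20, 2019.
13. Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory* 67, 2021.
14. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
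15. C. Paquette, E. Paquette, B. Adlam and J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.
16. S. Perko. Modified equations for stochastic optimization. arXiv:2511.20322.
17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
18. S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory* 65, 2019.
19. A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.
20. S. J. Wright. Coordinate descent algorithms. *Math. Program.* 151, 2015.
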